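# Sharp Uniform Error Estimates for a Cheap Control Game with Slow and Fast State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper treats a zero-sum linear-quadratic game in which the minimizer's control has the weight $\varepsilon^2$, and the fast state has any continuous positive semi-definite $m\times m$ weight. The fast state enters the slow dynamics through this weight times a $C^1$ factor, and the reduced Riccati equation is assumed solvable. For bounded data, an $O(\varepsilon^2)$ approximate-saddle point is obtained, uniformly in the dimensions and in the weight. The known $O(\varepsilon)$ estimate of the fast Riccati block has no uniform version. For $C^1$ fast drifts with skew-symmetric part of norm at most $a$, the best worst-case error of a drift-independent approximation is $a\varepsilon\sqrt{\ln(1/\varepsilon)}+O(\varepsilon)$. For diagonal weights it is $(2a/\pi)\,\varepsilon\ln\min\{m,\ln(1/\varepsilon)\}+O(\varepsilon)$.

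## 1. Introduction

This paper deals with a zero-sum linear-quadratic differential game on a finite interval. The game has two features: (i) the minimizer's control is cheap, so that the $m$ state coordinates driven by it are fast; (ii) the weight $D_2(t)$ of these coordinates is only continuous and positive semi-definite. Its rank may change, and its positive eigenvalues may be arbitrarily small.

The classical analysis of cheap control problems concerns fixed data of constant rank (see O'Malley and Jameson (1975), Saberi and Sannuti (1987) and, for games, Glizer and Kelis (2022)). The closest work is Glizer and Turetsky (2026), cited below as [GT]. There, $D_2={\rm diag}(\Lambda(t),0)$ with a diagonal positive definite $\Lambda$, the data are $C^1$, the unpenalized fast coordinates do not enter the slow dynamics, and the reduced Riccati equation is solvable. Two estimates are obtained in [GT]:

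(a) the scaled blocks of the Riccati solution are approximated within $O(\varepsilon)$ (Lemma 4.2);

(b) the resulting controls form a saddle point within $O(\varepsilon^2)$ (Theorems 5.2 and 5.3).

The constants in (a) and (b) depend on $m$ and $\Lambda$. We determine how far these estimates can be made uniform over the weights. Let the data and the reduced Riccati solution be bounded. Let the coefficient of the fast state in the slow dynamics be $A_2=RD_2$, with $R$ bounded in $C^1$. Every game treated asymptotically in [GT] is of this kind.

The order in (b) survives. A modified pair of controls has a uniform $O(\varepsilon^2)$ error, with no condition on the rank or smoothness of $D_2$ (Corollary 4.3). If instead $A_2=RD_2^\nu$, with constant $D_2$ and $1/2<\nu\le1$, the uniform order is $\varepsilon^{4\nu-2}$. No control that ignores the fast drift $A_4$ has a better order (Theorem 6.4).

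The order in (a) does not survive. Let $A_4$ be bounded in $C^1$, with skew-symmetric part of norm at most $a$. Consider approximations of the fast block that do not use $A_4$, as is the case for $K_{4,0}$ in [GT]. Their best worst-case error is (Theorem 6.2)

$$\frac{2a}{\pi}\,\varepsilon\ln\min\Big\{m,\ln\frac1\varepsilon\Big\}+O(\varepsilon)\quad\text{for diagonal }D_2(t),$$

$$a\,\varepsilon\sqrt{\ln(1/\varepsilon)}+O(\varepsilon)\quad\text{for general }D_2(t),\ m\ge2.$$

The first bound is attained by constant-coefficient games satisfying all the assumptions of [GT]. The second is attained to leading order, along a sequence $\varepsilon\to0$, even with data independent of $\varepsilon$ (Theorem 6.3).

Both laws follow from one formula, which identifies the error with the signed area swept by an optimal trajectory. In the diagonal case we use the logarithmic growth of the triangular truncation (Kwapień and Pełczyński (1970)), through the cotangent sum of Mathias (1993). For constant weights, the area is given by the Schur multiplier $(s_i-s_j)/(s_i+s_j)$. Aleksandrov and Peller (2011, Section 4) estimated this multiplier for their iterated-logarithm form of Kato's inequality, and our first example adapts their test by the Hilbert transform. A square root of a logarithm also appears in the path length bounds of Gupta et al. (2021) for quadratic gradient flows.

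We use the following notation: (I) $E^n$ is the real Euclidean $n$-space; (II) $|\cdot|$ is the Euclidean norm of a vector or the induced norm of a matrix; (III) $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2[0,t_f]$, $\|\cdot\|_t$ is the norm of $L^2[0,t]$, and $\|\cdot\|_\infty$ is the supremum norm; (IV) $^T$ and $^+$ denote the transpose and the pseudoinverse; (V) $\lambda=\ln(1/\varepsilon)$.

## 2. Problem Statement

### 2.1 Game Formulation

On $[0,t_f]$, the slow state $x\in E^n$ and the fast state $y\in E^m$, $m\ge2$, obey

$$\dot x=A_1x+A_2y+C_1v,\qquad \dot y=A_3x+A_4y+u+C_2v. \tag{1}$$

The initial value of $z={\rm col}(x,y)$ is $z_0={\rm col}(x_0,y_0)$. The control $u$ minimizes, and the control $v$ maximizes, the functional

$$J=x^T(t_f)F_1x(t_f)+\int_0^{t_f}\big(x^TD_1x+y^TD_2y+\varepsilon^2|u|^2-v^TGv\big)dt. \tag{2}$$

All the coefficients are continuous in $t$. The matrices $F_1,D_1,D_2\ge0$ and $G>0$ are symmetric, and $0<\varepsilon\le1/3$. Following [GT], we refer to (1)–(2) as the Cheap Control Differential Game (CCDG).

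### 2.2 Main Definitions

The players use state feedbacks that are measurable in $t$ and locally Lipschitz in $z$, uniformly in $t$.

**Definition 2.1.** A pair of feedbacks is admissible if, for each $z_0$, it generates a unique trajectory on $[0,t_f]$ with square integrable controls.

**Definition 2.2.** The guaranteed results are $J_u(u)=\sup_vJ(u,v)$ and $J_v(v)=\inf_uJ(u,v)$, taken over admissible pairs. If $J_u(u^*)=J_v(v^*)$ for all $z_0$, then $(u^*,v^*)$ is a saddle point, and the common number $J^*$ is the game value.

### 2.3 Objectives of the Paper

We aim: (I) to obtain error estimates whose constants depend neither on the dimensions nor on the spectrum of $D_2$; (II) to construct games on which these estimates are attained.

## 3. Solvability Condition and Auxiliary Problems

### 3.1 Riccati Equation of the CCDG

Write (1) as $\dot z=Az+Bu+Cv$, and put $D={\rm diag}(D_1,D_2)$. Consider the problem

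$$\dot K=-KA-A^TK+K(\varepsilon^{-2}BB^T-CG^{-1}C^T)K-D,\qquad K(t_f)={\rm diag}(F_1,0). \tag{3}$$

**Proposition 3.1** (Başar and Olsder (1999); [GT, Proposition 3.1]). *If (3) has a solution on $[0,t_f]$, then $u^*=-\varepsilon^{-2}B^TKz$, $v^*=G^{-1}C^TKz$ is a saddle point, and $J^*=z_0^TK(0)z_0$. Moreover, $J(u^*,v)\le J^*\le J(u,v^*)$ for admissible pairs.*

In particular, $J^*\ge J(u^*,0)\ge0$. Also, $J_v(v)\le J^*\le J_u(u)$ for all linear feedbacks with continuous gains.

### 3.2 Reduced Problem

Fix $L\ge1$ and put $S=D_2^{1/2}$. We assume:

**B1.** $|A_2(t)y|\le L|S(t)y|$ for all $t$ and $y$.

Then $A_2=\Gamma S$, where $\Gamma=A_2S^+$ is measurable and $|\Gamma|\le L$. The reduced Riccati problem is

$$\dot X=-XA_1-A_1^TX+X(\Gamma\Gamma^T-C_1G^{-1}C_1^T)X-D_1,\qquad X(t_f)=F_1. \tag{4}$$

**B2.** The problem (4) has an absolutely continuous solution on $[0,t_f]$. The norms of $X,A_1,A_3,A_4,C_1,C_2,D_1,D_2,G^{-1}$ are at most $L$ for all $t$.

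From now on, $c$ denotes positive constants depending only on $L$ and $t_f$. The same holds for the constants in $O(\cdot)$. In Sections 3–5, $t_f$ enters the constants only as an upper bound on the length of the interval. Hence the estimates there hold, with the same constants, for any initial instant $t_0\in[0,t_f)$.

### 3.3 Drift-Free Fast Problem

Put $\Sigma=S/\varepsilon$, and consider

$$\dot H=H^2-\Sigma^2,\qquad H(t_f)=0. \tag{5}$$

For diagonal $D_2$, this consists of $m$ independent scalar equations.

By regulator theory (Kwakernaak and Sivan (1972)), the solution exists on $[0,t_f]$. Moreover, $y^TH(t_0)y$ is the minimum of $\int_{t_0}^{t_f}(|\dot p|^2+|\Sigma p|^2)dt$ over curves with $p(t_0)=y$. The test curve $y\exp(-\sqrt L(t-t_0)/\varepsilon)$ gives $0\le H\le(\sqrt L/\varepsilon)I$.

We call a solution of $\dot p=-Hp$ an *optimal curve*. It satisfies $\ddot p=\Sigma^2p$ and $\dot p(t_f)=0$, and $|p|$ does not increase. Integrating the identity $d^2|p|^2/dt^2=2(|\dot p|^2+|\Sigma p|^2)$ with the weights $1$ and $t$, we get

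$$\|\dot p\|^2+\|\Sigma p\|^2=p^T(0)H(0)p(0),\qquad \int_0^{t_f}(t+\varepsilon)\big(|\dot p|^2+|\Sigma p|^2\big)dt\le c|p(0)|^2. \tag{6}$$

## 4. Approximate-Saddle Point of the CCDG

Let $R(t)$ be any $n\times m$ matrix function of class $C^1$, possibly depending on $\varepsilon$. Put

$$N=R^TX,\qquad \rho=\varepsilon\big(1+\|R\|_\infty+\|\dot R\|\big)+\|\Gamma-RS\|.$$

Consider the controls

$$u_0=-H(y+Nx),\qquad v_0=G^{-1}C_1^TXx. \tag{7}$$

They do not involve $A_3$, $A_4$ or $C_2$.

### 4.1 Transformation of the Game

Let $\rho\le1$. With $\kappa=\rho/\varepsilon\ge1$ and $E=\rho^{-1}(\Gamma-RS)^TX$, introduce

$$\eta=\frac{y+Nx}{\kappa},\quad \mu=\frac u\kappa,\quad \xi=\Sigma\eta+Ex,\quad q=\mu+H\eta,\quad w=G^{1/2}(v-v_0).$$

Thus $u=u_0$ means $q=0$, and $v=v_0$ means $w=0$. Also, $\rho\xi=Sy+\Gamma^TXx$. Differentiating $x^TXx$ and using (4), we obtain

$$J=x_0^TX(0)x_0+\rho^2\big(\|\xi\|^2+\|\mu\|^2\big)-\|w\|^2. \tag{8}$$

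The dynamics becomes $\dot x=(A_1-\Gamma\Gamma^TX)x+\rho\Gamma\xi+C_1v$ and $\dot\eta=\mu+f$, where

$$f=A_4\eta+\kappa^{-1}\big[(A_3-A_4N+\dot N)x+C_2v+N\dot x\big].$$

We have $\|N\|_\infty+\|\dot N\|\le c\kappa$ and $\|E\|\le L$. So there is a scalar function $b(t)\ge L$ such that

$$|\dot x|+|f-A_4\eta|\le b|x|+c(\rho|\xi|+|w|),\qquad |E|\le b,\qquad \|b\|\le c. \tag{9}$$

Put $\zeta={\rm col}(x,\eta)$ and $h=\eta^T(0)H(0)\eta(0)$. Then $|\zeta(0)|\le c|z_0|$. Use the test curve $y_0+N(t)x_0$ in the minimum property of $H$. Since $SN=\Gamma^TX-\rho E$, this gives

$$\rho^2h\le\|S(y_0+Nx_0)\|^2+\varepsilon^2\|\dot Nx_0\|^2\le c|z_0|^2. \tag{10}$$

Finally, differentiating $\eta^TH\eta$ and using (5), we get

$$\|\mu\|^2+\|\Sigma\eta\|^2=h+\|q\|^2+2\langle H\eta,f\rangle. \tag{11}$$

### 4.2 Justification of the Controls (7)

We regard $q,w\in L^2$ as the inputs. Let $p$ be the optimal curve with $p(0)=\eta(0)$, and let $d=\eta-p$.

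**Lemma 4.1.** *Suppose that B1–B2 hold and that $\rho$ is sufficiently small in terms of $L$ and $t_f$. Then, with $M=|z_0|+\|q\|+\|w\|$,*

$$\|\zeta\|_\infty+\|f\|+\|Hd\|+\|\Sigma d\|\le cM,\qquad |x(t)-x_0|+|d(t)|\le cM\sqrt t.$$

**Proof.** We have $\dot d=-Hd+q+f$ and $d(0)=0$. The derivative of $d^THd$ equals $-|Hd|^2-|\Sigma d|^2+2(Hd)^T(q+f)$. Since $H\ge0$, it follows that

$$\|Hd\|_t\le2\|q+f\|_t,\qquad \|\Sigma d\|_t\le\|q+f\|_t,\qquad |d(t)|\le\sqrt t\,\|q+f\|_t. \tag{12}$$

By (6), (10) and (12), $\rho\|\xi\|_t\le cM+\rho\|f\|_t+\|b\zeta\|_t$. Insert this in (9). For small $\rho$ the term $c\rho\|f\|_t$ is absorbed, and

$$\|\dot x\|_t+\|f\|_t\le c(M+\|b\zeta\|_t).$$

Together with (12) and $|p|\le|\eta(0)|$, this yields $|\zeta(t)|^2\le cM^2+c\int_0^tb^2|\zeta|^2ds$. Gronwall's inequality gives $\|\zeta\|_\infty\le cM$, and the other estimates follow. ∎

**Theorem 4.2.** *Suppose that B1–B2 hold. There is $\rho_0>0$, depending only on $L$ and $t_f$, such that for $\rho\le\rho_0$ the problem (3) has a solution on $[0,t_f]$, and*

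$$J_v(v_0)\le J^*\le J_u(u_0)\le J_v(v_0)+c\rho^2|z_0|^2.$$

**Proof.** By (8) and (11),

$$J=x_0^TX(0)x_0-\|w\|^2+\rho^2\big(h+\|q\|^2+2\langle H\eta,f\rangle+2\langle\Sigma\eta,Ex\rangle+\|Ex\|^2\big). \tag{13}$$

Split each variable into two parts. The barred part is generated by $z_0$ with $q=w=0$. The part with a tilde is generated by $(q,w)$ with $z_0=0$. Then $J=J_0+2\rho^2Q+\widetilde J$, where $J_0=J(u_0,v_0)$,

$$\widetilde J=\rho^2\big(\|\tilde\xi\|^2+\|\tilde\mu\|^2\big)-\|w\|^2,$$

$$Q=\langle H\bar\eta,\tilde f\rangle+\langle H\tilde\eta,\bar f\rangle+\langle\Sigma\bar\eta,E\tilde x\rangle+\langle\Sigma\tilde\eta,E\bar x\rangle+\langle E\bar x,E\tilde x\rangle.$$

*The linear term.* Put $\widetilde M=\|q\|+\|w\|$. Since $\tilde\eta=\tilde d$, Lemma 4.1 gives $\|\tilde\xi\|+\|\tilde\mu\|\le c\widetilde M$ and $|\tilde\zeta(t)|\le c\widetilde M\sqrt t$.

Substitute $\bar\eta=p+\bar d$ in $Q$. By the same lemma, the terms without $p$ are bounded by $c|z_0|\widetilde M$. By (9), the two terms with $p$ are bounded by

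$$c\widetilde M\int_0^{t_f}b\sqrt t\,\big(|\dot p|+|\Sigma p|\big)dt+c\sqrt h\,\big(\rho\widetilde M+\|w\|\big).$$

Using (6), (10) and the Cauchy–Schwarz inequality, we conclude that

$$\rho^2|Q|\le c|z_0|\big(\rho^2\|q\|+\rho\|w\|\big). \tag{14}$$

*Deviations of the maximizer.* If $q=0$, then $\widetilde J\le(c\rho^2-1)\|w\|^2\le-\|w\|^2/2$ for small $\rho$. By (14), $J_u(u_0)\le J_0+c\rho^2|z_0|^2$.

*Deviations of the minimizer.* Let $w=0$ and $V=\|\tilde\xi\|+\|\tilde\mu\|$. By (9), the derivative of $\tilde\zeta$ is bounded by $2b|\tilde\zeta|+c|\tilde\xi|+|\tilde\mu|$. Hence $\|\tilde\zeta\|_\infty\le cV$, and so $\|\tilde f\|+\|\Sigma\tilde\eta\|\le cV$. The identity (11) gives

$$\|q\|^2=\|\tilde\mu\|^2+\|\Sigma\tilde\eta\|^2-2\langle q-\tilde\mu,\tilde f\rangle\le cV(V+\|q\|).$$

Thus $\widetilde J\ge\rho^2\|q\|^2/c$. By (14), $J_v(v_0)\ge J_0-c\rho^2|z_0|^2$.

*Solvability.* By (6), (8), (10) and Lemma 4.1, $J_0\le c|z_0|^2$. Hence $J_u(u_0)\le c|z_0|^2$. This holds for every initial instant, with the same $R$ and $\rho$. Proposition 3.1 then gives $0\le K(t_0)\le cI$ on the maximal interval of existence of $K$. So $K$ exists on $[0,t_f]$, and the same proposition completes the proof. ∎

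**Corollary 4.3.** *Suppose that B1–B2 hold.*

*(i) If $A_2=RD_2$ with $R\in C^1$ and $|R|,|\dot R|\le L$, then $J_u(u_0)-J_v(v_0)\le c\varepsilon^2|z_0|^2$ for $\varepsilon\le\varepsilon_0(L,t_f)$.*

*(ii) Let $D_2$ be constant and $A_2=R_0D_2^\nu$, where $1/2<\nu\le1$, $R_0\in C^1$ and $|R_0|,|\dot R_0|\le L$. Then $R=R_0D_2^\nu(D_2+\varepsilon^2I)^{-1}$ gives $J_u(u_0)-J_v(v_0)\le c\varepsilon^{4\nu-2}|z_0|^2$ for $\varepsilon\le\varepsilon_0(L,t_f,\nu)$.*

*(iii) For each fixed game satisfying only B1–B2, a saddle point exists for all small $\varepsilon$, and $J_u(u_0)-J_v(v_0)\to0$ for a suitable $R=R_\varepsilon$.*

**Proof.** In case (i), $\Gamma=RS$, so $\rho\le c\varepsilon$.

In case (ii), $\Gamma-RS=\varepsilon^2R_0S^{2\nu-1}(S^2+\varepsilon^2I)^{-1}$. Since $s^\theta/(s^2+\varepsilon^2)\le\varepsilon^{\theta-2}$ for $0\le\theta\le2$, we have $\rho\le c\varepsilon^{2\nu-1}$.

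In case (iii), $\Gamma(S+\delta I)^{-1}S\to\Gamma$ in $L^2$ as $\delta\to0$, because $\Gamma$ vanishes on $\ker S$. Approximating $\Gamma(S+\delta I)^{-1}$ in $L^2$ by $C^1$ functions shows that $\inf_R\rho\to0$ as $\varepsilon\to0$. ∎

**Remark 1.** The condition in (ii) is a source condition, as in the theory of Tikhonov regularization (Engl et al. (1996)). For fixed data, [GT] obtains additional powers of $\varepsilon$ in front of $y_0$. These are not claimed here.

## 5. Asymptotic Estimates of the Fast Block

Let $\varepsilon P(t)$ be the lower right $m\times m$ block of $K(t)$. The matrix $K_4$ of [GT] is the upper left block of $P$. Put

$$\Delta(\varepsilon)=\max_{0\le t\le t_f}|P(t)-\varepsilon H(t)|,\qquad \Omega=\tfrac12(A_4-A_4^T).$$

Fix $a\in(0,L]$, and assume:

**B3.** $A_2=RD_2$. The functions $R$ and $A_4$ are $C^1$, with $|R|,|\dot R|,|\dot A_4|\le L$ and $|\Omega|\le a$.

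**Remark 2.** A game satisfying the assumptions A2–A4 and the rank condition (18) of [GT] satisfies B1–B3 for some $L$ and $a$. In the notation of [GT], $R=[\bar A_2\Lambda^{-1},0]$ and $X=K_{1,0}^o$.

### 5.1 Area Formula

For a game starting at $t_0$ and a curve $g$, define the weighted signed area

$$\mathcal A(g;t_1,t_2)=2\int_{t_1}^{t_2}g^T\,\Omega(t_0)\,\dot g\,dt.$$

**Lemma 5.1.** *Suppose that B1–B3 hold and $\varepsilon\le\varepsilon_0(L,t_f)$. Let $p$ be the optimal curve with $p(t_0)=y_0$, where $|y_0|=1$. Then*

$$y_0^T\big(P(t_0)-\varepsilon H(t_0)\big)y_0=\varepsilon\,\mathcal A(p;t_0,t_f)+O(\varepsilon). \tag{15}$$

**Proof.** We may take $t_0=0$. Let $x_0=0$, so that $J^*=\varepsilon y_0^TP(0)y_0$. Here $E=0$, $\kappa\le c$ and $\bar\eta=p/\kappa+\bar d$. Both $J^*$ and $J_0$ lie between $J_v(v_0)$ and $J_u(u_0)$. Hence Theorem 4.2, (13) and Lemma 4.1 give

$$\varepsilon^{-2}J^*=y_0^TH(0)y_0-2\langle\dot p,\kappa\bar f\rangle+O(1).$$

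By (9) and Lemma 4.1,

$$|\kappa\bar f-A_4(0)p|\le cb\sqrt t+c\varepsilon|\bar\xi|.$$

Also, $\|\dot p\|+\|\bar\xi\|\le c\varepsilon^{-1/2}$. So, by (6), replacing $\kappa\bar f$ with $A_4(0)p$ changes the inner product by $O(1)$.

In $-2\langle\dot p,A_4(0)p\rangle$, the symmetric part of $A_4(0)$ gives a total derivative and contributes $O(1)$. The skew-symmetric part gives $\mathcal A(p;0,t_f)$. ∎

### 5.2 Upper Estimates

**Theorem 5.2.** *Suppose that B1–B3 hold and $\varepsilon\le\varepsilon_0(L,t_f)$. Then*

$$\Delta(\varepsilon)\le\varepsilon\big(a\sqrt\lambda+c\big). \tag{16}$$

*If $D_2(t)$ is diagonal for all $t$, then*

$$\Delta(\varepsilon)\le\varepsilon\Big(\frac{2a}\pi\ln\min\{m,\lambda\}+c\Big). \tag{17}$$

**Proof.** The matrix $P-\varepsilon H$ is symmetric. So, by Lemma 5.1, it suffices to estimate $\mathcal A=\mathcal A(p;0,t_f)$ for $|p(0)|=1$. Write $\Omega=\Omega(0)$.

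*General weights.* Let $p=r\theta$, where $r>0$ and $|\theta|=1$. Then $|\mathcal A|\le2a\int r^2|\dot\theta|\,dt$, and

$$\ddot r-r|\dot\theta|^2=\theta^T\ddot p=r|\Sigma\theta|^2\ge0.$$

Hence $r^4|\dot\theta|^2\le r^3\ddot r\le d(r^3\dot r)/dt$. For $\delta>0$, integration by parts gives

$$\int_0^{t_f}(t+\delta)r^4|\dot\theta|^2dt\le\delta|\dot r(0)|+\frac14\le\frac{\delta\sqrt L}\varepsilon+\frac14.$$

Take $\delta=\varepsilon/\lambda$. By the Cauchy–Schwarz inequality,

$$|\mathcal A|\le2a\Big[\ln\Big(1+\frac{t_f\lambda}\varepsilon\Big)\Big(\frac14+\frac{\sqrt L}\lambda\Big)\Big]^{1/2}\le a\sqrt\lambda+c.$$

*Diagonal weights.* Divide $[0,t_f]$ by the points $t_0=0$ and $t_s=\min\{2^{s-1}\varepsilon,t_f\}$, $s=1,\dots,\bar s$, where $t_{\bar s}=t_f$ and $\bar s\le c\lambda$. We have

$$\mathcal A(p;t_{s-1},t_s)=2p^T(t_{s-1})\Omega p(t_s)+2\int_{t_{s-1}}^{t_s}\big(p-p(t_{s-1})\big)^T\Omega\dot p\,dt.$$

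The last term is at most $2a(t_s-t_{s-1})\int_{t_{s-1}}^{t_s}|\dot p|^2dt$ in modulus. Since $t_s-t_{s-1}\le t_{s-1}+\varepsilon$, these terms sum to $O(1)$ by (6).

The matrix $H$ is diagonal. So the coordinates of $p$ are $y_i\varphi_i(t)$, where $y_i=p_i(0)$ and each $\varphi_i$ is positive and non-increasing, with $\varphi_i(0)=1$. Take independent random variables $T_i\in\{1,\dots,\bar s+1\}$ with $\Pr(T_i>s)=\varphi_i(t_s)$ for $s\le\bar s$. For $i\ne j$,

$$\varphi_i(t_{s-1})\varphi_j(t_s)-\varphi_j(t_{s-1})\varphi_i(t_s)=\Pr(T_i=s<T_j)-\Pr(T_j=s<T_i).$$

Summing over $s$ and using the skew symmetry of $\Omega$, we obtain

$$\mathcal A=\mathbb E\sum_{i,j}\Omega_{ij}y_iy_j\,{\rm sgn}(T_j-T_i)+O(1). \tag{18}$$

In each outcome, the $T_i$ take at most $k=\min\{m,\bar s+1\}$ distinct values. Replace these values by their ranks in $\{1,\dots,k\}$. With $\vartheta_s=(2s-1)\pi/k$, every integer $\ell$ with $|\ell|<k$ satisfies

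$${\rm sgn}\,\ell=\frac1k\sum_{s=1}^k\cot(\vartheta_s/2)\sin(\ell\vartheta_s).$$

Indeed, $\cot(\vartheta/2)\sin\ell\vartheta=1+2\sum_{j=1}^{\ell-1}\cos j\vartheta+\cos\ell\vartheta$ for $\ell\ge1$, and $\sum_s\cos j\vartheta_s=0$ for $0<j<k$.

The sum $\sum\Omega_{ij}y_iy_j\sin((T_j-T_i)\vartheta)$ is the imaginary part of $\hat y^*\Omega\hat y$, where $\hat y_j=y_j\exp({\rm i}T_j\vartheta)$ is a unit vector. Its modulus is therefore at most $a$. Hence the sum in (18) is bounded by

$$\frac ak\sum_{s=1}^k\Big|\cot\frac{\vartheta_s}2\Big|\le\frac{4a}\pi\sum_{s\le k/2}\frac1{2s-1}\le\frac{2a}\pi\ln k+\frac{4a}\pi.$$

This proves (17). ∎

## 6. Examples

In Sections 6.1–6.2, only $D_2$ and the constant skew-symmetric matrix $A_4=\Omega$ are specified. The other data are arbitrary subject to B1–B3. For instance, one may take $G=I$ and all the rest zero. The next lemma lets us use explicit solutions of $\ddot g=\Sigma^2g$ in place of optimal curves.

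**Lemma 6.1.** *Let $0<2T\le t_f$ and $0\le t_0\le T/2$. Suppose that $\ddot g=\Sigma^2g$ and $|g|\le1$ on $[t_0,2T]$. Then the optimal curve with $p(t_0)=g(t_0)$ satisfies*

$$|\mathcal A(p;t_0,t_f)-\mathcal A(g;t_0,T)|\le c/\sqrt T.$$

**Proof.** The difference $d=p-g$ vanishes at $t_0$, and the second derivative of $|d|^2$ is at least $2|\dot d|^2$. Hence

$$4\ge|d(2T)|^2\ge2\int_{t_0}^{2T}(2T-t)|\dot d|^2dt,$$

which gives $\int_{t_0}^T|\dot d|\,dt\le\sqrt2$. Integration by parts yields

$$\mathcal A(p;t_0,T)-\mathcal A(g;t_0,T)=2\int_{t_0}^T(p+g)^T\Omega\dot d\,dt+2d(T)^T\Omega g(T)=O(1).$$

Finally, (6) gives $|\mathcal A(p;T,t_f)|\le2a\int_T^{t_f}|\dot p|\,dt\le c/\sqrt T$. ∎

### 6.1 Constant Diagonal Weight

Let $1\le k<m$ and $\varepsilon\le\min\{e^{-k},\varepsilon_0\}$. Take

$$D_2={\rm diag}\big(e^{2(1-k)},e^{2(2-k)},\dots,1,0,\dots,0\big),\qquad \Omega_{ij}=\frac a{\pi(i-j)}\quad(i\ne j,\ \ i,j\le k).$$

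The other entries of $\Omega$ are zero. By Hilbert's inequality (Hardy et al. (1952)), the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$. Hence $|\Omega|\le a$.

For $i\le k$, put $\sigma_i=e^{i-k}/\varepsilon\ge e^i$ and $g_i(t)=k^{-1/2}\exp(-\sigma_it)$. Let the other coordinates of $g$ be zero. Then $\ddot g=\Sigma^2g$, $|g|\le|g(0)|=1$, and

$$\mathcal A(g;0,\infty)=\frac1k\sum_{i,j\le k}\Omega_{ij}\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}=\frac{2a}\pi\sum_{s=1}^{k-1}\Big(1-\frac sk\Big)\frac{\tanh(s/2)}s\ge\frac{2a}\pi\ln k-c.$$

For $T=t_f/2$, we have $|\mathcal A(g;T,\infty)|\le2a\sum_i\exp(-e^iT)\le c$. By Lemma 6.1,

$$\mathcal A(p;0,t_f)\ge\frac{2a}\pi\ln k-c. \tag{19}$$

**Remark 3.** With $G=I$ and the other data zero, this game satisfies all the assumptions of [GT]. Their approximation $K_{4,0}$ equals $\Lambda^{1/2}\tanh(\Lambda^{1/2}(t_f-t)/\varepsilon)$, which is the upper left block of $\varepsilon H$. Take $k=m-1$. By (15) and (19), the constant in [GT, Lemma 4.2] is at least $(2a/\pi)\ln m-c$ for this fixed game, however small $\varepsilon$ is.

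### 6.2 Rotating Weight of Rank One

Identify $E^2$ with the complex plane, and choose $\Omega$ so that $g^T\Omega\dot g=a\,{\rm Im}(\bar g\dot g)$. For $0<t\le t_f$, put

$$\tau=2+\ln\frac{t_f}t,\qquad \alpha=\frac1{4\tau},\qquad \beta=\sqrt\alpha\,(1-2\alpha),\qquad \gamma=-\alpha+{\rm i}\beta.$$

Fix an integer $k\ge0$, and let $\delta=\varepsilon^{2/(k+2)}\lambda^2$ with $\varepsilon$ small. Define a spiral by $t\dot g=\gamma g$, $g(\delta)=1$. Then $|g|=(\tau/\tau(\delta))^{1/4}$, and

$$t^2\ddot g=\omega g,\qquad \omega=t\dot\gamma+\gamma^2-\gamma.$$

Since $t\dot\alpha=4\alpha^2$ and $\alpha\le1/8$,

$${\rm Re}\,\omega=\alpha-3\alpha^2-\beta^2=\alpha^2(1-4\alpha)>0.$$

Regard $\psi=\omega g/|g|$ as a vector in $E^2$, and put

$$W(t)=\frac{\psi\psi^T}{t^2\,{\rm Re}\,\omega}.$$

This matrix is positive semi-definite and has rank one. Since $\psi^Tg=|g|\,{\rm Re}\,\omega$, we have $\ddot g=Wg$.

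The number $\omega$ is a polynomial in $\sqrt\alpha$. The operator $t\,d/dt$ maps $\sqrt\alpha$ to $2\alpha^{3/2}$ and multiplies $g/|g|$ by ${\rm i}\beta$. So each of its powers maps $\psi$ to a bounded function. Also, $1/{\rm Re}\,\omega=16\tau^3/(\tau-1)$. It follows that $|W^{(j)}(t)|\le c_j\tau^2t^{-2-j}$, where $c_j$ depends only on $j$. Hence, for small $\varepsilon$,

$$\varepsilon^2|W^{(j)}(t)|\le c\,c_j2^j\,\delta^{k-j}\lambda^{-2},\qquad t\ge\delta/2,\quad 0\le j\le k. \tag{20}$$

The area of the spiral is

$$\mathcal A(g;\delta,T)=2a\int_\delta^T|g|^2\beta\,\frac{dt}t=\frac a{\sqrt{\tau(\delta)}}\int_{\tau(T)}^{\tau(\delta)}\Big(1-\frac1{2\tau}\Big)d\tau.$$

Here $\tau(\delta)=2\lambda/(k+2)-2\ln\lambda+O(1)$.

Fix $T\le t_f/2$. By Lemma 6.1, for all small $\varepsilon$, every weight with $|D_2|\le L$ that equals $\varepsilon^2W$ on $[\delta,2T]$ has an optimal curve with $|p(\delta)|=1$ and

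$$\mathcal A(p;\delta,t_f)\ge a\sqrt{\frac{2\lambda}{k+2}}-\frac c{\sqrt T}. \tag{21}$$

Adding decoupled coordinates does not affect (21).

### 6.3 Sharpness of the Estimates of the Fast Block

For given $L$, $a$ and $t_f$, let $\mathcal E(m,\varepsilon)$ be the supremum of $\Delta(\varepsilon)$ over the games with $m$ fast coordinates that satisfy B1–B3. Let $\mathcal E_{\rm d}(m,\varepsilon)$ be the same supremum over the games with diagonal $D_2(t)$.

**Theorem 6.2.** *For all $m\ge2$ and $\varepsilon\le\varepsilon_1(L,t_f)$,*

$$\mathcal E(m,\varepsilon)=a\,\varepsilon\sqrt{\ln(1/\varepsilon)}+O(\varepsilon),$$

$$\mathcal E_{\rm d}(m,\varepsilon)=\frac{2a}\pi\,\varepsilon\ln\min\{m,\ln(1/\varepsilon)\}+O(\varepsilon).$$

*Both lower bounds remain valid if $\varepsilon H$ is replaced by any matrix function determined by $\varepsilon$ and the data other than $A_4$.*

**Proof.** The upper bounds are Theorem 5.2.

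For $\mathcal E_{\rm d}$, use (15) and (19) with $k=\min\{m-1,\lfloor\lambda\rfloor\}\ge\frac12\min\{m,\lambda\}$.

For $\mathcal E$, use (15) and (21) with $k=0$, $T=t_f/2$ and $D_2(t)=\varepsilon^2W(\max\{t,\delta\})$, bordered by zeros if $m>2$. By (20), $|D_2|\le1$ for small $\varepsilon$.

Replacing $A_4$ by $-A_4$ preserves B1–B3, $H$ and $p$, and changes the sign of $\mathcal A$. By (15), the matrices $P(t_0)$ of the two games differ in norm by at least $2\varepsilon(\mathcal A-c)$. A common approximation errs by at least half of this in one of the games. ∎

For a fixed game with a diagonal weight, (17) gives $\Delta(\varepsilon)=O(\varepsilon)$ even if the rank changes. For non-diagonal weights this is false.

**Theorem 6.3.** *For every integer $k\ge0$, there is a game satisfying B1–B3, with $m=3$, $D_2(t)\ne0$ and $C^k$ data independent of $\varepsilon$, such that*

$$\limsup_{\varepsilon\to0}\frac{\Delta(\varepsilon)}{\varepsilon\sqrt{\ln(1/\varepsilon)}}\ge a\sqrt{\frac2{k+2}}.$$

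*For $k=0$, equality holds.*

**Proof.** Let $\mathcal Y$ be the set of $2\times2$ symmetric matrix functions $Y\in C^k[0,t_f]$ with $0\le Y\le I$ and $Y^{(i)}(0)=0$ for $i\le k$. It is complete in the $C^k$ metric. Take $D_2={\rm diag}(Y,1)$, and take $\Omega$ from Section 6.2, bordered by zeros.

Let $\mathcal Y_j$ consist of those $Y$ for which some $\varepsilon<\min\{1/j,\varepsilon_0\}$, some $t_0$ and some optimal curve with $|p(t_0)|=1$ satisfy

$$\mathcal A(p;t_0,t_f)>\Big(a\sqrt{\tfrac2{k+2}}-\tfrac1j\Big)\sqrt\lambda.$$

This set is open, because $H$ and $p$ depend continuously on $Y$ for fixed $\varepsilon$.

To see that it is dense, take a smooth function $0\le\chi\le1$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Given $Y\in\mathcal Y$, put

$$\widehat Y(t)=\chi\Big(\frac t{2T}\Big)Y(t)+\Big[1-\chi\Big(\frac t{2T}\Big)\Big]\chi\Big(\frac{2t}\delta\Big)\varepsilon^2W(t).$$

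Since $Y^{(i)}(t)=o(t^{k-i})$ as $t\to0$, the first term tends to $Y$ in $C^k$ as $T\to0$. For fixed $T$, the second term tends to zero in $C^k$ as $\varepsilon\to0$, by (20). For small $\varepsilon$, we have $\widehat Y\in\mathcal Y$ and $\widehat Y=\varepsilon^2W$ on $[\delta,2T]$. So $\widehat Y\in\mathcal Y_j$ by (21).

By Baire's theorem, the sets $\mathcal Y_j$ have a common point. Lemma 5.1 gives the required inequality for this point. For $k=0$, equality follows from (16). ∎

### 6.4 Sharpness of the Estimates of the Guaranteed Results

**Theorem 6.4.** *Let $1/2<\nu\le1$. For every sufficiently small $\varepsilon$, there are two games that satisfy the assumptions of Corollary 4.3(ii) and differ only in $A_4$, with the following property. For a certain unit vector $z_0$, any minimizer's control $u$ that is admissible in both games satisfies*

$$J_u(u)-J^*\ge\varepsilon^{4\nu-2}/c$$

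*in at least one of them.*

**Proof.** Take $n=1$, $m=2$, $F_1=G=1$, $x_0=1$, $y_0=0$, and

$$D_2={\rm diag}(\varepsilon^2,0),\qquad A_2=[1,0]D_2^\nu,\qquad A_4={\rm diag}(\alpha(t),0).$$

The other data are zero. In the first game $\alpha=0$. In the second, $\alpha$ is a smooth function supported in $(t_f/2,t_f)$, with $|\alpha|\le1$, which is chosen below.

Put $\varrho=\varepsilon^{2\nu-1}$. Then $\Gamma=[\varrho,0]$ and $X=(1+\varrho^2(t_f-t))^{-1}$, so B1–B2 hold. Substituting $y_1=-\varrho\varphi/\varepsilon$, $u_1=-\varrho\psi/\varepsilon$ and $v=0$, we get

$$J=1+\varrho^2I_\alpha(\psi)+\varrho^4\Big(\int_0^{t_f}\varphi\,dt\Big)^2+\varepsilon^2\|u_2\|^2,$$

$$I_\alpha(\psi)=\int_0^{t_f}(\varphi^2+\psi^2-2\varphi)dt,\qquad \dot\varphi=\alpha\varphi+\psi,\quad\varphi(0)=0.$$

Let $\psi_\alpha$ minimize $I_\alpha$, and let $\varphi_\alpha$ be its trajectory. Then $I_\alpha(\psi)\ge I_\alpha(\psi_\alpha)+\|\psi-\psi_\alpha\|^2$ and $J^*\le1+\varrho^2I_\alpha(\psi_\alpha)+c\varrho^4$. Hence

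$$J_u(u)-J^*\ge\varrho^2\|\psi-\psi_\alpha\|^2-c\varrho^4.$$

A common control generates the same $\psi$ on $[0,t_f/2]$ in both games. So it suffices to choose $\alpha$, independently of $\varepsilon$, such that the continuous functions $\psi_\alpha$ and $\psi_0$ differ at $t=0$.

The optimality conditions are $\dot\psi_\alpha=\varphi_\alpha-\alpha\psi_\alpha-1$ and $\psi_\alpha(t_f)=0$. With $g=\cosh(t_f-t)/\cosh t_f$, we have $\varphi_0=1-g$ and $\psi_0=-\dot g$. Integrating the derivative of $g\psi_\alpha-\dot g(\varphi_\alpha-1)$ gives

$$\psi_\alpha(0)-\psi_0(0)=\int_0^{t_f}\alpha\,(g\psi_\alpha+\dot g\varphi_\alpha)dt=\int_0^{t_f}\alpha\,\dot g\,(1-2g)dt+O(\|\alpha\|_\infty^2).$$

The function $\dot g(1-2g)$ has at most one zero in $(t_f/2,t_f)$. A small multiple of a nonnegative bump function, supported in an interval without this zero, is the required $\alpha$. ∎

**Remark 4.** Both games satisfy the assumptions of [GT], and the minimizer's control constructed there is the same in both. So the lower bound applies to that control. In particular, its $O(\varepsilon^2)$ estimate is not uniform over any class with $\nu<1$.

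## 7. Conclusions

A cheap control game with a continuous positive semi-definite weight of the fast state was analysed. For bounded data, a bounded reduced Riccati solution and $A_2=RD_2$ with $R$ bounded in $C^1$, a uniform $O(\varepsilon^2)$ approximate-saddle point was obtained with no condition on the rank or smoothness of the weight. For controls independent of the fast drift, neither this order nor the power of $D_2$ in the factorization can be improved.

For a $C^1$ fast drift, the error in the fast Riccati block was shown to be governed by the area swept by an optimal curve. For approximations independent of the drift, its worst case was found up to $O(\varepsilon)$. It equals $a\varepsilon\sqrt{\ln(1/\varepsilon)}$ for general weights, and $(2a/\pi)\,\varepsilon\ln\ln(1/\varepsilon)$ for diagonal weights of unrestricted dimension.

## References

Aleksandrov, A.B. and Peller, V.V. (2011). Estimates of operator moduli of continuity. *J. Funct. Anal.*, 261. arXiv:1104.3553.

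Başar, T. and Olsder, G.J. (1999). *Dynamic Noncooperative Game Theory*. SIAM.

Engl, H.W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Glizer, V.Y. and Kelis, O. (2022). *Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach*. Birkhäuser.

[GT] Glizer, V.Y. and Turetsky, V. (2026). Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236.

Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22. arXiv:1908.01089.

Hardy, G.H., Littlewood, J.E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34.

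Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14.

O'Malley, R.E. and Jameson, A. (1975). Singular perturbations and singular arcs, Part I. *IEEE Trans. Automat. Control*, 20.

Saberi, A. and Sannuti, P. (1987). Cheap and singular controls for linear quadratic regulators. *IEEE Trans. Automat. Control*, 32.
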